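# Subsampling noisy vectors: how far the noise can help

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao showed that adding Gaussian noise $\sigma\|x\|_2r$ to a vector $x\in\mathbb R^n$ helps one to recover $\|x\|_2$ from a sample of coordinates. We determine the limits of this effect for all adaptive algorithms that know $\sigma$ and the law of the independent, standardised noise entries. Put $\tau=\sigma^2n$. For fixed $\tau$ and large $n$, every noise law has an error floor for the squared norm. A relative error above the floor costs a number of coordinates independent of $n$, and an error below it costs $\Omega(n)$. Gaussian noise has the worst possible floor, $1/(1+2\tau)$, and Rademacher noise has the best possible floor, $(1-\tau)_+/(1+\tau)$. For Gaussian noise, error $\epsilon\le1/2$ and failure probability at most $1/30$, we find the optimal number of coordinates up to absolute constants for all $n$ and $\sigma$, and its leading constant near the floor. For Rademacher noise and large $n$, we find it up to absolute constants when $\frac{1-\epsilon}{1+\epsilon}+\epsilon^2\le\tau\le\epsilon^{-2}$. We also find the order of the floor for sparse Gaussian and sparse Rademacher noise of density at most $1/3$, when $\tau\ge100$.

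## 1 Introduction

The benchmark for estimating a Euclidean norm from few linear measurements is the Johnson–Lindenstrauss (JL) lemma.

**Lemma 1.1** (JL lemma [10]). *Let $\epsilon,\delta\in(0,1/2]$. There is $m=O(\epsilon^{-2}\log(1/\delta))$ such that a matrix $S\in\mathbb R^{m\times n}$ with independent $N(0,1/m)$ entries satisfies $|\|Sx\|_2^2-\|x\|_2^2|\le\epsilon\|x\|_2^2$ with probability at least $1-\delta$, for each fixed $x$.*

Computing $Sx$ requires every entry of $x$. If entries are expensive, one would prefer to sample a few, but a sample can miss the entries that carry the norm. Shao [16] observed that noise changes this. In the model

$$\tilde x=x+\sigma\|x\|_2\,r,\qquad \tau:=\sigma^2n,$$

every coordinate of $\tilde x$ carries information about $\|x\|_2$. For standard Gaussian $r$, large $n$ and a scaled sampling matrix $S$, Theorem 1.2 of [16] shows that $\|S\tilde x\|_2^2/(1+\tau)$ approximates $\|x\|_2^2$ with

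$$m=O\left(\epsilon^{-2}\log(1/\delta)\;\frac{n\,\nu(x)^2+\tau\log n}{1+\tau}\right),\qquad \nu(x)=\frac{\|x\|_\infty}{\|x\|_2}.\tag{1.1}$$

In the worst case this is linear in $n$ for every fixed $\tau$. That paper also asks what happens under Rademacher or sparse noise.

We ask how many coordinates any method must read. A *noise law* is a law $\mu$ on $\mathbb R$ with mean $0$ and variance $1$. The entries of $r$ are drawn from $\mu$ once, independently. In scalar formulas, $r$ denotes one such entry. Throughout,

$$0<\epsilon<1,\qquad 0<\delta\le\tfrac1{30},\qquad L=\log(1/\delta),$$

and $\asymp$ hides absolute constants only.

**Definition 1.1.** $Q=Q_\mu(n,\tau,\epsilon,\delta)$ is the least $m$ for which some algorithm reads at most $m$ coordinates of $\tilde x$ and, for every $x\ne0$, outputs a number in $[(1-\epsilon)\|x\|_2^2,(1+\epsilon)\|x\|_2^2]$ with probability at least $1-\delta$. The algorithm may be randomised and adaptive, and it knows $n,\sigma,\mu$. If there is no such algorithm, we set $Q=n$.

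**Definition 1.2.** Call $b\ge1$ *admissible* if there are random variables $\theta_0,\theta_1$, independent of $r\sim\mu$, with

$$\theta_0+r\overset d=\theta_1+br,\qquad \mathbb E\theta_0^2\le1/\tau.\tag{1.2}$$

Let $B$ be the supremum of the admissible $b$. The *error floor* is $\epsilon_\mu(\tau)=(B^2-1)/(B^2+1)$.

Our first result justifies this name and identifies a best and a worst noise.

**Theorem 1.1.** *Fix $\mu,\tau,\epsilon,\delta$ and let $n$ be sufficiently large.*

*(a) If $\epsilon>\epsilon_\mu(\tau)$, then $Q\le C(\mu,\tau,\epsilon)\,L$.*

*(b) If $\epsilon<\epsilon_\mu(\tau)$, then $Q\ge n/100$. If $\epsilon<\epsilon_\mu(\tau')$ for some $\tau'>\tau$, then $Q\ge(1-2\delta-o(1))n$.*

*(c) For every noise law and every $\tau>0$,*

$$\frac{(1-\tau)_+}{1+\tau}\le\epsilon_\mu(\tau)\le\frac1{1+2\tau}.$$

*Rademacher noise attains the lower bound, and Gaussian noise attains the upper bound.*

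In particular, if $\tau<\frac{1-\epsilon}{1+\epsilon}$, then $(1-2\delta-o(1))n$ coordinates must be read whatever the noise law. For Gaussian noise this remains true for all $\tau<\frac{1-\epsilon}{2\epsilon}$.

For the two extreme laws we also determine the cost above the floor.

**Theorem 1.2** (Gaussian noise). *Let $\mu=N(0,1)$, $\epsilon\le1/2$ and $\Delta=\big(\epsilon-\frac1{1+2\tau}\big)_+$. For all $n\ge1$ and $\tau>0$,*

$$Q\asymp\min\{n,\;L/\Delta^2\}.$$

*If $\Delta\to0$, $\delta\to0$ and $n\Delta^2/L\to\infty$, then*

$$Q=(4+o(1))\,(1-\epsilon^2)^2\,L/\Delta^2.$$

*For any noise law with finite fourth moment $\kappa$, one still has $Q=O(\kappa L/\Delta^2)$.*

**Theorem 1.3** (Rademacher noise). *Let $\mu$ be uniform on $\{-1,1\}$, let $\epsilon\le1/2$, and put $\tau_\epsilon=\frac{1-\epsilon}{1+\epsilon}$. If $\tau_\epsilon+\epsilon^2\le\tau\le\epsilon^{-2}$ and $n\ge n_0(\tau,\epsilon,\delta)$, then*

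$$Q\asymp\frac{\tau}{(\tau-\tau_\epsilon)^2}\cdot\frac L{\epsilon^2}.$$

*In particular, $Q\asymp L/\epsilon^4$ at $\tau=1$, and $Q\asymp L/(\tau\epsilon^2)$ for $2\le\tau\le\epsilon^{-2}$.*

**Theorem 1.4** (Sparse noise). *Let $0<p\le1/3$ and $\tau\ge100$. Let $r$ equal $\zeta/\sqrt p$ with probability $p$, and $0$ otherwise. If $\zeta$ is standard Gaussian, then $\epsilon_\mu(\tau)\asymp\tau^{-1}$. If $\zeta$ is Rademacher, then $\epsilon_\mu(\tau)\asymp\sqrt p\,\tau^{-3/2}$.*

All the upper bounds use uniform, non-adaptive subsampling. They differ from [16] in how the sample is decoded, and Section 3 shows that such a change is necessary. Section 2 contains the proofs.

### 1.1 Related work

Without noise, the dimension in Lemma 1.1 is optimal [9], and the optimal leading constant is $4$ [1]. Guarantees for subsampling under flatness assumptions on $x$ appear in [14]. The noisy model of [16] comes from smoothed analysis [17]. We know of no earlier lower bound for coordinate sampling in this model.

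Our problem amounts to estimating the noise scale $\sigma\|x\|_2$ in the presence of an unknown signal. In statistics this has been studied under assumptions that make the scale identifiable. Butucea and Matias [2] restrict the Fourier tail of the signal. Comminges, Collier, Ndaoud and Tsybakov [4] and Kotekal and Gao [12] assume sparsity, and Kotekal [11] assumes bounded means. Here the signal is arbitrary, and the only constraint is the link between its energy and the noise scale.

Two ideas come from that literature. One is that a Gaussian component of the signal cannot be told apart from Gaussian noise. The other is the use of the empirical characteristic function. We also use a logarithmic estimating equation in the manner of Catoni [3], minimum distance estimation, and Le Cam's two-point method [18]. Definition 1.2 is a modulus of continuity in the sense of Donoho and Liu [5], taken at distance zero.

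## 2 Proof of the main results

Write $R=\frac{1+\epsilon}{1-\epsilon}$ and $s=\sigma\|x\|_2$, and let $\phi$ be the characteristic function of $\mu$. Note that $\epsilon>\epsilon_\mu(\tau)$ is equivalent to $R>B^2$. For an upper bound it is enough to find

$$\hat v\in[s^2,Rs^2],\tag{2.1}$$

because $(1-\epsilon)\hat v/\sigma^2$ is then a correct output. We begin with some standard tools.

**Uniform samples.** Let $\theta$ be a uniformly random entry of $x$, and let $Y=\theta+sr$ with $r$ independent of $\theta$. Then $\mathbb E\theta^2=s^2/\tau$. A sample of $m$ coordinates of $\tilde x$, taken with replacement, can be coupled to equal $m$ independent copies of $Y$ unless an index repeats. A repeat has probability at most $m^2/n$, so for large $n$ we may assume independence at an extra failure probability of $\delta/2$.

For a sample $Y_1,\dots,Y_m$ taken without replacement, any $n\ge m$ and any $f\ge0$, we have (compare [8])

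$$\mathbb E\prod_{j=1}^m f(Y_j)\le(\mathbb Ef(Y))^m.\tag{2.2}$$

This is Maclaurin's inequality for the $n$ numbers $\mathbb Ef(\tilde x_i)$.

**Testing two laws.** The affinity $\rho(P_0,P_1)=\int\sqrt{dP_0\,dP_1}$ is jointly concave. By [18, Section 2.4],

$$1-\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})\ge\tfrac12\rho^{2m},\qquad \rho^2\ge e^{-\mathrm{KL}(P_0\|P_1)}\ge e^{-\chi^2(P_0\|P_1)}.\tag{2.3}$$

**Three probability bounds.** We use the following published results.

- If $X_1,\dots,X_{n-1}$ are independent and nonnegative with means at most $1$, then $\mathbb P(\sum_iX_i<n)\ge1/13$ (Feige [7]).
- $\mathbb P(\chi_n^2\ge n+2\sqrt{nL}+2L)\le e^{-L}$ (Laurent and Massart [13]).
- The empirical distribution function of $m$ independent samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2m\eta^2}$ (the DKW inequality [6, 15]).

**A cosine inequality.** The following bound is essentially Sakovich's; see [19].

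$$\mathbb E\cos X\ge\cos\sqrt{\mathbb EX^2}\qquad\text{if }\mathbb EX^2\le\pi^2.\tag{2.4}$$

It follows from Jensen's inequality, since $u\mapsto\cos(\min\{\sqrt u,\pi\})$ is convex and lies below $\cos\sqrt u$.

### 2.1 Hiding part of the norm in one coordinate

The model ties the noise scale to $\|x\|_2$ exactly. The next lemma relaxes this to an inequality, by placing the unused energy in one random coordinate.

**Lemma 2.1.** *Let $s_0,s_1>0$ with $s_1^2>Rs_0^2$, and let $\pi_0,\pi_1$ be laws on $\mathbb R$. Let $P_j$ be the law of $\theta+s_jr$, where $\theta\sim\pi_j$ is independent of $r$. Let $\beta_j$ be the probability that the squares of $n-1$ independent draws from $\pi_j$ sum to more than $ns_j^2/\tau$. If an algorithm as in Definition 1.1 reads at most $m\le n$ coordinates, then*

$$2\delta+\beta_0+\beta_1\ge\Big(1-\frac mn\Big)\Big(1-\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})\Big).\tag{2.5}$$

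*In particular, if $\beta_0,\beta_1\le\delta$ and $\rho(P_0,P_1)^2\ge e^{-H}$, then*

$$Q\ge\min\{n/2,\;L/(6H)\}.\tag{2.6}$$

*Proof.* We may assume that exactly $m$ distinct coordinates are read. Fix $j\in\{0,1\}$. Draw independently a vector $z\sim\pi_j^{\otimes n}$, the noise vector $r$, and a uniform index $J$. Put $y=z+s_jr$.

Except with probability $\beta_j$, we have $\sum_{i\ne J}z_i^2\le s_j^2/\sigma^2$. In that case set $x_i=z_i$ for $i\ne J$, and choose $x_J\ge0$ so that $\sigma\|x\|_2=s_j$. This $x$ depends only on $(z,J)$, and $\tilde x$ agrees with $y$ outside $J$.

Run the algorithm on $y$. Let $q_j$ be the probability that its output is not within a factor $1\pm\epsilon$ of $s_j^2/\sigma^2$. The index $J$ is independent of this run. So with probability $(1-m/n)q_j$, the output is wrong in this sense and $J$ is not read. Whenever $x$ is defined, the run on $\tilde x$ is then identical and fails. Hence $(1-m/n)q_j\le\delta+\beta_j$.

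In the run on $y$, the successive answers have law $P_j^{\otimes m}$ and are independent of the algorithm's coins. The two target intervals are disjoint because $s_1^2>Rs_0^2$. Therefore $q_0+q_1\ge1-\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})$, which proves (2.5).

If $m\le n/2$, then (2.3) and (2.5) give $16\delta\ge e^{-mH}$. Since $\log(1/(16\delta))\ge L/6$ for $\delta\le1/30$, we obtain (2.6). ∎

By the law of large numbers, $\beta_j\to0$ as $n\to\infty$ whenever the second moment of $\pi_j$ is strictly less than $s_j^2/\tau$.

### 2.2 Proof of Theorem 1.1

**Part (a).** For $t>0$, let $\mathcal P_t$ be the set of laws of $\theta+tr$ with $\theta$ independent of $r$ and $\mathbb E\theta^2\le t^2/\tau$. Let $d_K$ be the uniform distance between distribution functions. We claim that

$$\eta:=\inf\{d_K(P,P'):P\in\mathcal P_a,\ P'\in\mathcal P_1,\ 0<a\le R^{-1/2}\}>0.$$

Suppose not, and take a sequence along which the distance tends to $0$. The laws of the two signals have bounded second moments, so they are tight. Pass to a subsequence along which they converge weakly and $a$ converges. By Fatou's lemma, the limits satisfy

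$$\theta_0+ar\overset d=\theta_1+r,\qquad\mathbb E\theta_0^2\le a^2/\tau.$$

If $a=0$, the left side is constant and the right side is not. If $a>0$, dividing by $a$ shows that $1/a\ge\sqrt R>B$ is admissible. Both are impossible, so the claim holds.

Let $\hat P$ be the empirical law of $m$ independent copies of $Y$. Call $t$ feasible if $d_K(\hat P,P)\le\eta/3$ for some $P\in\mathcal P_t$. Let $\hat v$ be the supremum of $t^2$ over feasible $t$. By the DKW inequality, $m=O(L/\eta^2)$ makes $s$ feasible with probability at least $1-\delta/2$. Since $d_K$ is invariant under scaling, no $t\ge\sqrt R\,s$ is then feasible. This gives (2.1).

**Part (b).** Comparing second moments in (1.2) gives

$$0\le\mathbb E\theta_1^2=\mathbb E\theta_0^2+1-b^2\le1/\tau.\tag{2.7}$$

Choose an admissible $b$ with $b^2>R$. Apply Lemma 2.1 with $s_0=1$, $s_1=b$ and the laws of $\theta_0,\theta_1$. Then $P_0=P_1$, and $\beta_1\to0$ by (2.7). Feige's inequality gives $\beta_0\le12/13$. So (2.5) yields $m/n\ge\frac1{13}-2\delta-o(1)$, which exceeds $1/100$ for large $n$.

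If $b$ is admissible for some $\tau'>\tau$, then also $\beta_0\to0$, and $m/n\ge1-2\delta-o(1)$.

**Part (c).** We must show that $\max\{1,1/\tau\}\le B^2\le1+1/\tau$.

The upper bound follows from (2.7). Gaussian noise attains it with $\theta_0\sim N(0,1/\tau)$ and $\theta_1=0$.

For the lower bound, $b=1$ is always admissible. If $\tau<1$, let $b=\tau^{-1/2}$ and let $r'$ be an independent copy of $r$. Then $\theta_0=br'$ and $\theta_1=r'$ satisfy (1.2).

Finally, let $r$ be Rademacher and let $b>1$ be admissible. Take characteristic functions in (1.2) at $t=\pi/(2b)$. Since $\cos(bt)=0\ne\cos t$, we get $\mathbb E\cos(t\theta_0)=0$. By (2.4), $t^2\,\mathbb E\theta_0^2\ge\pi^2/4$. Hence $b^2\le1/\tau$. ∎

### 2.3 Proof of Theorem 1.2

Write $\epsilon_G=1/(1+2\tau)$.

**Upper bound.** Assume $\Delta>0$, and put

$$\gamma=1-\frac{1+1/\tau}R=\frac{2\Delta}{(1+\epsilon)(1-\epsilon_G)}\in[\Delta,1).$$

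We have $|\phi(t)|\le1-t^2/2+Kt^4/24$, with $K=3$ for Gaussian noise and $K=\kappa+3$ in general. The general case follows from $|\phi|\le(1+|\phi|^2)/2$ and $|\phi(t)|^2=\mathbb E\cos(t(r-r'))$, where $r'$ is an independent copy of $r$.

Since $(1+y^2)^{-1}=\int\frac12e^{-|t|}e^{ity}\,dt$, for every $\lambda>0$ and every $x\ne0$,

$$\mathbb E\,\frac1{1+\lambda Y^2/s^2}\le\int\tfrac12e^{-|t|}\,|\phi(\sqrt\lambda\,t)|\,dt\le1-\lambda+K\lambda^2=:A_-.$$

Since $\mathbb EY^2=s^2(1+1/\tau)$, we also have

$$\mathbb E\Big(1+\frac{\lambda Y^2}{Rs^2}\Big)=1+\lambda(1-\gamma)=:A_+.$$

Set $K'=K-1+2\gamma$ and $\lambda=\gamma/(2K')$. Then $K\lambda\le\gamma$, so $0<A_-<1<A_+$ and

$$A_+A_-\le1-\gamma\lambda+K'\lambda^2=1-\frac{\gamma^2}{4K'}.$$

Sample $m$ coordinates without replacement, and define

$$\Phi(v)=\prod_{j=1}^m\Big(1+\frac{\lambda Y_j^2}v\Big),\qquad T=\Big(\frac{A_+}{A_-}\Big)^{m/2},\qquad \hat v=\inf\{v>0:\Phi(v)\le T\}.$$

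The function $\Phi$ is nonincreasing. If $\hat v>Rs^2$, then $\Phi(Rs^2)>T$. If $\hat v<s^2$, then $1/\Phi(s^2)\ge1/T$. By Markov's inequality and (2.2), each event has probability at most $(A_+A_-)^{m/2}$. Therefore

$$Q\le\big\lceil8K'\gamma^{-2}\log(2/\delta)\big\rceil.$$

The bound is trivial if its right side exceeds $n$. It gives $Q=O(\kappa L/\Delta^2)$. For Gaussian noise $8K'=16(1+\gamma)$, which gives the upper half of the asymptotic formula.

**Lower bound.** Now let the noise be Gaussian, and allow $\Delta=0$. Put

$$z=\sqrt{L/n},\qquad w=e^{-2z}/\tau,\qquad D=\frac\Delta{1-\epsilon^2}+z.$$

In Lemma 2.1 take $s_0=1$ and $\pi_0=N(0,w)$. Take $s_1^2=(1+w)e^{2D}$, and let $\pi_1$ be the point mass at $0$.

Then $\beta_1=0$. The chi-square bound and $1+2z+2z^2\le e^{2z}$ give $\beta_0\le\delta$. Also $(1+w)e^{2z}>1+1/\tau$, so

$$\tfrac12\log s_1^2>\operatorname{artanh}\epsilon_G+\frac\Delta{1-\epsilon^2}\ge\operatorname{artanh}\epsilon=\tfrac12\log R.$$

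The laws $P_0,P_1$ are centred Gaussians with variance ratio $e^{2D}$. Hence $\rho^2=1/\cosh D\ge e^{-D^2/2}$. As $D^2\le4\Delta^2+2L/n$, (2.6) gives $Q=\Omega(\min\{n,L/\Delta^2\})$.

For the leading constant, let $P_*$ be the centred Gaussian whose variance is the geometric mean of the two variances. Under $P_*$, the variable $\log(dP_*/dP_j)$ has the law of $\frac12((e^{d}-1)\zeta^2-d)$, where $d=\pm D$ and $\zeta\sim N(0,1)$.

Put $u=mD^2e^{2D}/4$. For either $j$, a sum of $m$ independent copies has mean at most $u$ and variance at most $2u$. By Chebyshev's inequality, both sums are at most $u+\sqrt{8u}$ with probability at least $1/2$. Thus

$$1-\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})=\int\min_j\frac{dP_j^{\otimes m}}{dP_*^{\otimes m}}\,dP_*^{\otimes m}\ge\tfrac12e^{-u-\sqrt{8u}}.$$

In the stated regime, the upper bound shows that $m=Q$ is $o(n)$. So (2.5) gives $u+\sqrt{8u}\ge\log(1/(16\delta))$, and hence $u\ge(1-o(1))L$. Since $D=(1+o(1))\Delta/(1-\epsilon^2)\to0$, the formula follows. ∎

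### 2.4 Proof of Theorem 1.3

Put $g=1-\tau_\epsilon/\tau$, so that the claim reads $Q\asymp L/(\epsilon^2g^2\tau)$. We use the elementary bounds

$$1-\epsilon<\sqrt{\tau_\epsilon}\le1-\epsilon/2,\qquad \epsilon^2\le g<1,\qquad\tau\ge1/3.$$

The bound $g\ge\epsilon^2$ holds because $\tau_\epsilon+\epsilon^2\le\min\{1,\tau\}$.

**Upper bound.** Let $t_*=\pi/(2s)$ and

$$F(t)=\mathbb E\cos(tY)=\cos(st)\,\mathbb E\cos(t\theta).$$

Then $F(t_*)=0$. For $0\le t\le\sqrt{\tau_\epsilon}\,t_*$, (2.4) and the bound $\cos(\pi y/2)\ge1-y$ on $[0,1]$ give

$$F(t)\ge(1-\sqrt{\tau_\epsilon})(1-\sqrt{1-g})\ge\epsilon g/4=:2\eta.$$

Let $\hat F(t)$ be the average of $\cos(tY_j)$ over $k$ independent copies of $Y$. With $Z=rY=s+r\theta$ we have $\cos(tY)=\cos(tZ)$. For $0\le t\le t_*$,

$$|Z\sin(tZ)-s\sin(ts)|\le(1+\pi/2)|\theta|.$$

So $\hat F'(t)$ has mean $F'(t)$ and standard deviation at most $(1+\pi/2)s/\sqrt{\tau k}$. Since $\hat F(0)=F(0)$,

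$$\mathbb E\sup_{[0,t_*]}|\hat F-F|\le\int_0^{t_*}\mathbb E|\hat F'-F'|\,dt\le\frac5{\sqrt{\tau k}}.$$

Take $k=\lceil1600/(\eta^2\tau)\rceil$. With probability at least $7/8$ the supremum is less than $\eta$. On that event, $\hat t=\inf\{t\ge0:\hat F(t)\le\eta\}$ lies in $[\sqrt{\tau_\epsilon}\,t_*,t_*]$. As $\tau_\epsilon=1/R$, the estimate $\hat v=(\pi/(2\hat t))^2$ satisfies (2.1).

The median of $O(L)$ independent repetitions fails with probability at most $\delta/2$. Since $\epsilon^2g^2\tau\le1$, the total sample size is $O(L/(\epsilon^2g^2\tau))$.

**Lower bound.** Take $s_1=1$ and $s_0=a$, where $a<\sqrt{\tau_\epsilon}$ is so close to $\sqrt{\tau_\epsilon}$ that

$$h:=1-a<\epsilon,\qquad a^2/\tau>1-5g/3.$$

By (2.6), it suffices to find $\pi_0,\pi_1$ with second moments below $a^2/\tau$ and with $H=O(\epsilon^2g^2\tau)$.

*Case $g>1/6$.* Take $\pi_0=\pi_1=N(0,1/(4\tau))$, which is allowed because $a>1/2$. Each $P_j$ is an equal mixture of two Gaussians, and corresponding means differ by $h$. Joint concavity gives $\rho^2\ge e^{-h^2\tau}$. So we may take $H=36\epsilon^2g^2\tau$.

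*Case $g\le1/6$.* Here the exchange of signal and noise used in Theorem 1.1(c) needs slightly too much energy. We save energy by mixing in a uniform law, with its width chosen so that the resulting discrepancy lies where the main part has high density.

Let $\mu_t$ be the uniform law on $\{-t,t\}$, and $U_t$ the uniform law on $[-t,t]$. Put $\alpha=3g\le1/2$ and $\ell=(1+a)/2\in(3/4,1)$. Define

$$\pi_0=(1-\alpha)\,\mu_1*U_h+\alpha U_\ell,\qquad \pi_1=(1-\alpha)\,\mu_a*U_h+\alpha U_\ell.$$

Both second moments are at most $1-2\alpha/3+h^2/3\le1-5g/3$, as required.

The laws $P_0=\pi_0*\mu_a$ and $P_1=\pi_1*\mu_1$ share the component $(1-\alpha)\mu_1*\mu_a*U_h$. The law $\mu_1*\mu_a$ has mass $1/4$ at each of $\pm h$ and $\pm2\ell$. So the densities $p_0,p_1$ are at least $1/(16h)$ within distance $h$ of $0$ and of $\pm2\ell$.

Using $a=\ell-h/2$ and $1=\ell+h/2$, we find that almost everywhere

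$$p_0(y)-p_1(y)=\frac\alpha{4\ell}\Big(2\cdot\mathbf 1_{\{|y|<h/2\}}-\mathbf 1_{\{||y|-2\ell|<h/2\}}\Big).$$

Consequently

$$\chi^2(P_0\|P_1)\le16h\cdot\frac{\alpha^2}{16\ell^2}\cdot6h\le96\,\epsilon^2g^2\le288\,\epsilon^2g^2\tau.$$

By (2.3), the last quantity is a valid choice of $H$. ∎

### 2.5 Proof of Theorem 1.4

Since $B^2\le1+1/\tau$, we have $\epsilon_\mu(\tau)\asymp B-1$.

**Lower bounds.** Let $I$ be the point mass at $0$ and $\nu_b$ the law of $b\zeta/\sqrt p$. The law of $br$ is $\mu_b=(1-p)I+p\nu_b$. Put $q=p/(1-p)\le1/2$. Inverting $\mu_1$ by a geometric series gives

$$\mu_b=\mu_1*(I+\omega),\qquad \omega=q(\nu_b-\nu_1)*\sum_{k\ge0}(-q)^k\nu_1^{*k}.$$

The signed measure $\omega$ has total mass $0$.

Put $\xi=1/(48\tau)$. Suppose that a symmetric probability law $V$ and a symmetric positive measure $W$ satisfy

$$|V*(\nu_b-\nu_1)|\le V*W,\quad \int y^2dV\le\frac1{4\tau},\quad W(\mathbb R)\le\xi,\quad\int y^2dW\le\frac\xi p.\tag{2.8}$$

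We show that $b$ is then admissible. The measure $M=qW*\sum_{k\ge0}q^k\nu_1^{*k}$ has mass at most $\xi$. Its second moment is at most $q\xi/(p(1-q)^2)\le6\xi$. Hence

$$G=(1-M(\mathbb R))\sum_{j\ge0}M^{*j}$$

is a probability law with second moment at most $12\xi$, and $M*G\le G$.

Set $\pi_1=V*G$ and $\pi_0=\pi_1*(I+\omega)$. Then $|\pi_1*\omega|\le V*M*G\le\pi_1$. So $\pi_0$ is a probability law with $\pi_0\le2\pi_1$, and its second moment is at most $2(\frac1{4\tau}+12\xi)=1/\tau$. Finally $\pi_0*\mu_1=\pi_1*\mu_b$, which is (1.2).

For Gaussian $\zeta$, take $V=I$ and $W=|\nu_b-\nu_1|$. Differentiating the Gaussian density in its scale gives, for $b\le2$,

$$W(\mathbb R)\le(b-1)\,\mathbb E|\zeta^2-1|\le2(b-1),\qquad p\int y^2dW\le2(b-1)\,\mathbb E\big[\zeta^2|\zeta^2-1|\big]\le8(b-1).$$

So (2.8) holds with $b=1+\xi/8$, and $B-1=\Omega(1/\tau)$.

For Rademacher $\zeta$, let $V$ have density $e^{-|y|/w}/(2w)$, where $w=(8\tau)^{-1/2}$. A shift by $h$ changes this density by a factor between $e^{-|h|/w}$ and $e^{|h|/w}$. So (2.8) holds with $W=\xi\nu_1$ and $b=1+w\sqrt p\,\log(1+\xi)$. Hence $B-1=\Omega(\sqrt p\,\tau^{-3/2})$.

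**Upper bounds.** For Gaussian $\zeta$, use Theorem 1.1(c). For Rademacher $\zeta$, we have $\phi(t)=1-p+p\cos(t/\sqrt p)>0$, and

$$(\log\phi)''(t)=\Lambda(t/\sqrt p),\qquad\Lambda(u)=-\frac{(1-p)(q+\cos u)}{(1-p+p\cos u)^2}.$$

Let $b$ be admissible, and let $\psi_j$ be the characteristic function of $\theta_j$. Both second moments are at most $1/\tau$, by (2.7). For $|t|\le\sqrt\tau$ we therefore have $\operatorname{Re}\psi_j\ge1/2$, $|\psi_j'|\le\tau^{-1/2}$ and $|\psi_j''|\le1/\tau$. It follows that $|(\log\psi_j)''|\le6/\tau$. The identity $\psi_0(t)\phi(t)=\psi_1(t)\phi(bt)$ now gives

$$|b^2\Lambda(bu)-\Lambda(u)|\le12/\tau\qquad\text{for }0\le u\le\sqrt{\tau/p}.\tag{2.9}$$

Let $u_0\in(\pi/2,2\pi/3]$ solve $\cos u_0=-q$. Then $\Lambda(u_0)=0$. Since $\sin u\ge1/2$ on $[\pi/2,5\pi/6]$, we also have $|\Lambda(u_0+z)|\ge z/3$ for $0\le z\le\pi/6$.

Consider the points $u_k=u_0+2\pi k\le\sqrt{\tau/p}$ with $k\ge0$, and put $z_k=(b-1)u_k$. By periodicity and (2.9), $|\Lambda(u_0+z_k)|\le12/\tau$. So no $z_k$ lies in $(36/\tau,\pi/6]$.

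Both $z_0$ and the increments $z_{k+1}-z_k$ are at most $2\pi(b-1)\le\pi/\tau$. Since $(36+\pi)/\tau<\pi/6$, the sequence cannot jump over that interval. Thus every $z_k$ is at most $36/\tau$. The last $u_k$ is at least $\frac12\sqrt{\tau/p}$, so $b-1\le72\sqrt p\,\tau^{-3/2}$. ∎

## 3 Discussion and conclusion

**The decoder must change.** For the estimator of [16], the factor $n/(1+\tau)$ in (1.1) cannot be removed at high confidence. Recall that its matrix $S$ samples $m$ coordinates with replacement and multiplies them by $\sqrt{n/m}$.

Let the noise be symmetric and let $m\le n/(2(1+\tau))$. Take a unit vector $x$ with $k=\lfloor n/(2m(1+\tau))\rfloor$ equal positive entries and all other entries zero. The sample meets its support with probability at least $1-e^{-mk/n}\ge1/(5(1+\tau))$. With conditional probability at least $1/2$, the first such coordinate has nonnegative noise. In that case

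$$\frac{\|S\tilde x\|_2^2}{1+\tau}\ge\frac n{mk(1+\tau)}\ge2.$$

So this estimator needs $m>n/(2(1+\tau))$ whenever $\delta<1/(10(1+\tau))$.

**Discussion on Theorem 1.2.** With the decoder of Section 2.3, both $\nu(x)$ and $\log n$ disappear from (1.1) as soon as $\sigma^2n\ge1/\epsilon$. If $\epsilon,\delta\to0$ while $\epsilon\tau\to\infty$ and $n\epsilon^2/L\to\infty$, subsampling needs $(4+o(1))\epsilon^{-2}L$ coordinates. This matches the optimal JL dimension, including its constant. If $\sigma^2n$ is fixed below $(1-\epsilon)/(2\epsilon)$, no algorithm can skip more than a fraction $2\delta+o(1)$ of the coordinates.

**Discussion on Theorems 1.3 and 1.4.** Sub-Gaussian laws of equal variance behave very differently. As $\epsilon\to0$, the noise level $\tau$ needed for a sample size independent of $n$ is of order $1/\epsilon$ for Gaussian noise. At a fixed density $p\le1/3$, it is still of order $1/\epsilon$ for sparse Gaussian noise, and of order $p^{1/3}\epsilon^{-2/3}$ for sparse signs. For Rademacher noise it tends to $1$.

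Our upper bounds rely on knowing $\sigma$ and on the noise scale being exactly $\sigma\|x\|_2$, as in [16]. Theorem 1.3 does not determine the cost in the window $\tau_\epsilon\le\tau<\tau_\epsilon+\epsilon^2$. Our lower bounds concern the number of coordinates read, so they do not apply to hashing, which reads them all.

In summary, the benefit of noise for subsampling is limited by a sharp error floor. Among all noise laws of a given variance, that floor is highest for Gaussian noise and lowest for random signs.
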